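# Coherent-State Appointment Scheduling with a Dishonest Party

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a protocol for appointment scheduling on $n$ dates that uses coherent states, linear optics and threshold detectors, and we bound the information that a party can obtain by cheating. The honest party's devices are trusted and admit one optical mode per time slot. The cheater controls the channel and has unlimited quantum resources. Without dark counts, the leakage is $O(\sqrt n\log n)$ over a lossless channel, and a loss $\delta\le 1/2$ adds $O(n\delta^2\log(1/\delta))$. For long calendars and detector efficiency $0.9$, this beats every classical protocol down to transmissivity $0.55$. We also give a finite-size bound that allows dark counts. Finally, the term $n\delta^2$ is optimal up to logarithmic factors among protocols built on a nonadaptive, nonrandomized linear-optical circuit with polynomially many photons, for any number of modes and rounds.

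## 1 Introduction

When two parties compute on private inputs, one wants to know how much each can learn about the other's data. In appointment scheduling the inputs are calendars $x,y\in\{0,1\}^n$. Alice and Bob must find a date $i$ with $x_i=y_i=1$, or report that the calendars are disjoint. Every classical protocol with error $\varepsilon$ leaks at least

$$\big(0.48-16\,h(\sqrt\varepsilon)\big)\,n \tag{1.1}$$

bits in total ([2, 3], in the form stated in [1, Appendix A.3]). Here $h$ is the binary entropy, and throughout we set $h(p)=1$ for $p>1/2$.

Touchette, Lovitz and Lütkenhaus [1] showed that two modes of laser light do better. Their protocol has quantum information cost (QIC) $\widetilde O(n^{2/3})$ without loss, and keeps an advantage for transmissivity above about $0.975$. Its guarantee is for honest-but-curious parties. A party who sends one bright pulse per date can read the other's calendar without being noticed (Proposition 1). Can the same kind of equipment protect a calendar from a party who deviates arbitrarily?

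It can. We measure leakage by $L_A$, the largest information about $x$ that a cheating Bob can end up holding, and by the analogous quantity $L_B$ for $y$. We assume that the honest party's devices work as modeled and admit only the prescribed modes. For transmissivity $\eta=1-\delta\ge1/2$, constant detector efficiency and no dark counts, we obtain

$$L_A+L_B=O\big(\sqrt n\log n+n\delta^2\log(1/\delta)\big).$$

The two labs form an optical cavity that is both pumped and resonant only on a common date. On the other dates Bob must return Alice's light, and weak taps check the light entering each lab. A cheater can then keep little more than what the channel would have lost. We also prove that a term of order $n\delta^2$, up to logarithms, is unavoidable when the answer comes from a polynomial-energy linear-optical circuit fixed by the inputs.

Our measure differs from QIC, which adds up the information flowing in an honest execution, and we claim no bound on QIC. The classical bound (1.1) applies to both measures. Our guarantee concerns privacy only, since a cheater can always lie about a calendar or abort.

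**Related Works.** The $O(\sqrt n)$-qubit protocol of Aaronson and Ambainis [4] leaks $O(\sqrt n)$ bits even to a cheater, by a dimension bound. It needs entangled memories and noiseless qubit channels. For honest parties, Klauck [5] reduced the information held at any one time to $O(\log^2 n)$. We know of no earlier coherent-state protocol for this problem with sublinear leakage against arbitrary attacks.

Several ingredients are borrowed. Returning the signal with a phase flip comes from the AND protocol of Jain, Radhakrishnan and Sen, described in [1, 6]. Cavities have been used for interaction-free measurement [7]. Monitoring incoming light is a standard defense against Trojan-horse attacks [8], and checking a returned state is familiar from cheat-sensitive cryptography [9].

Our privacy proof tracks a Gram matrix, as in the adversary method [10], and uses an entropy inequality of Berta, Lami and Tomamichel [11]. Our lower bound rests on the bounded-round bound of Yao and Zhou [12], which sharpens [6]. Its reduction omits a small initial state, much as Belovs and Yolcu omit a catalyst [13].

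**Organization.** Section 2 describes the protocol and its ideal performance. Section 3 treats experimental errors and states the lower bound, and Section 4 lists open questions. Appendix A defines the leakage, Appendix B analyzes the protocol, and Appendix C proves the lower bound.

## 2 Coherent-state Protocol

We first record why a new protocol is needed. The following does not contradict [1], which assumes that the parties follow their instructions.

**Proposition 1.** *The two-mode protocol of [1], with at least two rounds per date and $s$ sampled dates, has $L_A=n$ and $L_B\ge n-s$.*

In our protocol a single mode travels back and forth. Each crossing maps $|\alpha\rangle$ to $|\sqrt\eta\,\alpha\rangle$. We take $\eta<1$, adding an attenuator to the channel if necessary. The displacement $D(\beta)$ adds $\beta$ to the amplitude. It is performed by mixing with a reference laser, and we treat it as ideal. Each party diverts a fraction $\kappa$ of the power to a threshold detector, called the *watchdog*.

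The subroutine for one date has $r$ rounds and a signal amplitude $\beta>0$. Put $\gamma=\eta\sqrt{1-\kappa}$ and $g=\eta(1-\kappa)$, and define

$$v_1=\beta,\qquad v_{t+1}=(1+g)\beta+\gamma^2v_t,\qquad z_t=\sqrt{(1-\eta^2)g}\;v_t. \tag{2.1}$$

> **Protocol $\Pi_A$** (one *run*) on bits $a,b$. For $t=1,\dots,r$:
>
> 1. If $t=1$, Alice sends $|a\beta\rangle$. Otherwise she displaces the returned mode by $a\gamma\beta$, taps it for her watchdog, displaces it by $a\beta$, and sends it.
> 2. Bob taps the mode for his watchdog. If $b=0$, he returns it with a phase shift of $\pi$ and leaves a second *test mode* empty. If $b=1$, he returns a fraction $\eta^2$ of the power and directs the rest into the test mode.
> 3. Bob displaces the test mode by $-z_t$ and measures it with his *test detector*.
>
> Alice blocks the last returned pulse.
>
> An *alarm* is a click of Alice's watchdog, or a click of Bob's watchdog when $b=1$. It is announced at the end of that party's turn and ends the run. If there is no alarm, Bob announces "clear" if his test detector clicked, and "repeat" otherwise.

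**Evolution of $\Pi_A$ for honest parties, without dark counts.**

- **On $(0,0)$ and $(0,1)$** the traveling mode is always empty.
- **On $(1,0)$** Alice always sends amplitude $\beta$ and receives $-\gamma\beta$, which her first displacement cancels. Bob's watchdog occasionally clicks, but this is not an alarm.
- **On $(1,1)$** Alice sends amplitude $v_t$ and receives $\eta\gamma v_t$, which gives (2.1). The test mode has amplitude $z_t$, which Bob cancels.

In the first three cases there is no alarm, and the test detector sees amplitude $-z_t$. In the last case "clear" is impossible, and the growing field can raise an alarm.

The full protocol has three budgets $N$, $K$ and $K'$.

> **Protocol $\Pi_D$** on calendars $x,y$.
>
> 1. For $i=1,\dots,n$, run $\Pi_A$ on $(x_i,y_i)$ until a run ends in "clear" or an alarm. After an alarm, exchange $x_i$ and $y_i$, and stop with output $i$ if both are $1$.
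> 2. If all dates have been passed, output $\emptyset$.
>
> Each party refuses to begin another run after $N$ runs or $K$ alarms in total. Bob also quits at the $K'$-th click of his watchdog on dates with $y_i=0$. In these cases the party announces "Inconclusive".

**Theorem 1.** *With a lossless channel and ideal detectors, the parameters of $\Pi_D$ can be chosen so that*

$$L_A+L_B=O(\sqrt n\log n).$$

*Honest parties exchange $O(n^{5/4})$ pulses, never give a wrong answer, and are inconclusive with probability $2^{-\Omega(\sqrt n)}$.*

## 3 Accounting for Experimental Errors

We consider the three imperfections studied in [1]: transmissivity $\eta$, detector efficiency $\eta_{det}$, and dark count probability $p_{dark}$ per pulse. Put

$$\tau=\kappa\,\eta_{det},\qquad \ell=\beta^2\big(1+(r-1)(1-\gamma^2)\big).$$

On input $(1,0)$, $\ell$ is the mean number of photons per run that Alice sends and does not check on return. The next bound holds for all $n$ and all parameter values.

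**Theorem 2.** *The protocol $\Pi_D$ satisfies $L_A\le n\,h(\epsilon_A)$ and $L_B\le n\,h(\epsilon_B)$, where*

$$n\epsilon_A=\frac{N\ell}{4}+2\sqrt{\frac{Nr\beta^2K}{\tau}}+\frac K\tau+\frac K2,\qquad n\epsilon_B=\Big(1+\frac2\tau\Big)\sqrt{KK'}+\frac K2.$$

For small $\delta$ and $\kappa\lesssim\delta$, the resonant field grows to about $\beta/\delta$. A signal of $r\beta^2\approx\delta$ photons is therefore enough to detect a common date. Off resonance only a fraction of order $\delta$ of that signal goes missing, so $\ell$ is of order $\delta^2$.

**Theorem 3.** *Let $p_{dark}=0$, and fix $\eta_{det}>0$ and $\zeta>0$. For every $\eta\in[1/2,1]$ the parameters can be chosen so that*

$$L_A\le n\,h\!\left((1+\zeta)\frac{(1-\eta)^2}{4\eta\,\eta_{det}}\right)+O(\sqrt n\log n),\qquad L_B=O(\sqrt n\log n).$$

*Honest parties have the guarantees of Theorem 1. The implied constants depend only on $\eta_{det}$ and $\zeta$.*

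For $\eta_{det}=0.9$, no dark counts and sufficiently large $n$, this gives the following bounds. The classical bound is $0.48-o(1)$.

| $\eta$ | $0.99$ | $0.975$ | $0.9$ | $0.75$ | $0.55$ |
|---|---|---|---|---|---|
| $(L_A+L_B)/n$ at most | $0.0005$ | $0.0025$ | $0.031$ | $0.16$ | $0.477$ |

Dark counts force the parties to tolerate false alarms, which a cheater can exploit. This reduces the advantage considerably. An advantage nevertheless remains at $\eta=0.9$ with the detector parameters of [1].

**Corollary 1.** *Let $\eta=\eta_{det}=0.9$ and $p_{dark}=4\times10^{-8}$. For large $n$, the protocol $\Pi_D$ achieves $L_A+L_B\le0.27n$, and honest parties fail with probability at most $1.1\times10^{-6}$. At this error, (1.1) exceeds $0.28n$.*

We next ask whether more modes or rounds could improve the dependence on loss.

**Definition 1.** A *fixed circuit* is a finite network of coherent sources, beam splitters, phase shifters, displacements and lossless delay lines, spread over the two labs. Its light may cross the channel any number of times. Each party's settings are a function of that party's input alone.

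The circuit *decides disjointness with $k$ copies* if one party, given $k$ copies of the light that ends in its lab, can tell whether the calendars are disjoint with error at most $1/4$ on every input. A protocol *contains* the circuit if, on every disjoint input, honest parties complete it in publicly known time slots on a publicly known event of probability at least $2/3$. The rest of the protocol is unrestricted.

In the protocol of Theorem 3, the first runs on all dates form such a circuit, with $k=O(1)$. The same holds for the two-mode protocol of [1] at constant output amplitude, when its sampling stage is omitted.

**Theorem 4.** *Let $0<\delta\le1/2$ and $E\ge2$. Suppose a protocol contains a fixed circuit that decides disjointness with $k$ copies and transmits a mean photon number of at most $E$ on every input. Then, for a constant $c_k>0$ depending only on $k$,*

$$L_A+L_B\ge c_k\,\frac{\delta^2 n}{\log^2(nE)}-1.$$

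Thus, for $n^{-1/4}\le\delta\le1/2$, constant $k$, polynomial energy and no dark counts, the optimal leakage in this class is $\widetilde\Theta(\delta^2n)$.

## 4 Discussion

A monitored cavity gives a quantum advantage in privacy without trusting the other party, and its leakage per date is nearly quadratic in the loss. The honest devices must be phase stable, and must block light in all other modes.

Three questions remain. We have not shown that the $\sqrt n$ term is necessary for $L_A+L_B$. Theorem 4 does not cover protocols that rely on random or adaptive optical settings. Finally, a better treatment of false alarms could bring Corollary 1 closer to Theorem 3.

## Appendix

## A Information Leakage

### A.1 Definition

An honest party communicates only through the optical modes and classical messages in the protocol. Its detectors have no-click operator $(1-p_{dark})(1-\eta_{det})^{\hat n}$, where $\hat n$ is the photon number.

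A cheater replaces both the other party and the channel. He receives every pulse without loss and may send any state, of any energy, entangled with his memory.

**Definition 2.** Let $Z$ be the final quantum system of a cheating Bob. Then $L_A$ is the supremum of $I(X;Z)$ over his strategies and over all distributions $\mu$ of Alice's input. We define $L_B$ symmetrically.

The supremum over $\mu$ accounts for any classical prior knowledge. Behaving honestly with a fixed input is an allowed strategy. Hence, for a classical protocol, $L_A+L_B$ is at least the internal information cost, and (1.1) applies.

*Proof of Proposition 1.* In [1], Alice applies a small rotation to two modes if her bit is $1$. Bob returns the modes if his bit is $1$, and otherwise returns a fresh state whose second mode is empty. Only Alice measures, after the last round.

A cheating Bob receives the sampled bits and reports no match. On each other date he returns a bright pulse in the first mode in round one. Light comes back in the second mode exactly when $x_i=1$. In the last round he sends the state prescribed for $y_i=0$.

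A cheating Alice reports zeros on the sample. On each other date she sends a bright pulse in the second mode, which comes back exactly when $y_i=1$, and reports the result $0$.

The reading errors vanish as the brightness grows. In both attacks the victim sees the statistics of an honest partner with an all-zero calendar. ∎

### A.2 Leakage of date-wise protocols

Fix $\mu$ and a cheating strategy, and write $x$ for the honest party's input. Replace every operation by an isometry that keeps all measurement records and discarded systems. At each moment this gives a pure state $\Psi_x$. The input is a parameter of the operations and is not itself stored in $\Psi_x$.

Suppose the schedule consists of $n$ consecutive phases, and that each step of phase $i$ applies an isometry $V_{x_i}$ depending on $x$ only through $x_i$. Just before such a step, put

$$F_c=\sum_{x:\,x_i=c}\sqrt{\mu(x)}\,|\Psi_x\rangle\langle x|\qquad(c=0,1).$$

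Define the *cost* of the step as $\|F_0^\dagger(V_0^\dagger V_1-\mathbb 1)F_1\|_1$. Steps that ignore the input, including all the cheater's steps, cost nothing.

**Lemma 1.** *If the total cost is at most $n\epsilon$, then $I(X;Z)\le n\,h(\epsilon)$.*

*Proof.* Let $F=F_0+F_1$. The Gram matrix $F^\dagger F$ has the same entropy as $FF^\dagger=\sum_x\mu(x)|\Psi_x\rangle\langle\Psi_x|$. This entropy starts at zero, and at the end it bounds $I(X;Z)$ by data processing.

Let $\rho$ and $\sigma$ be the Gram matrices before and after phase $i$, and let $\epsilon_i$ be the cost of that phase. Its steps preserve the diagonal blocks $F_c^\dagger F_c$. Each changes the block $F_0^\dagger F_1$ by its cost in trace norm. Thus $\frac12\|\rho-\sigma\|_1\le\epsilon_i$, and the two matrices have the same block-diagonal part $\omega$. Since $\omega$ is the average of $\rho$ and a unitary conjugate of $\rho$, we have $\rho\le2\omega$.

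Theorem 1 of [11], with $M=2$, states that these two inequalities imply $D(\rho\|\omega)-D(\sigma\|\omega)\le h(\epsilon_i)$, where $D(\cdot\|\cdot)$ is the relative entropy. As $\log\omega$ is block diagonal, the left side equals $H(\sigma)-H(\rho)$. Summing over $i$ proves the lemma, because $h$ is concave and nondecreasing. ∎

We estimate costs with Hölder's inequality. For projectors $P,P'$ and any bounded operator $M$,

$$\|F_0^\dagger PMP'F_1\|_1\le\|PMP'\|\;\|PF_0\|_2\;\|P'F_1\|_2. \tag{A.1}$$

Here $\|PF_c\|_2^2$ is the probability that $X_i=c$ and a measurement of $P$ would succeed.

## B Information Leakage Analysis for $\Pi_D$

Pad the schedule so that every date has room for $N$ runs. The honest party's current date is determined by the classical messages, so idle slots do not change what a cheater can do. Lemma 1 now applies.

Each step is controlled by a record saying whether it is performed, and $V_0=V_1$ when it is not. For a given step, let $p_c$ be the probability that it is performed and the current input bit is $c$. Put $p=p_0+p_1$. Let $P$ project the traveling mode onto the vacuum, and let $Q=\mathbb 1-P$.

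We use two facts for both parties.

1. The click operator of a watchdog, referred to the input of its tap, is $\mathbb 1-(1-p_{dark})(1-\tau)^{\hat n}\ge\tau Q$.
2. Revealing a bit has $V_0^\dagger V_1=0$, so it costs at most $\sqrt{p_0p_1}\le p/2$. At most $K$ bits are revealed, for a total cost of at most $K/2$. Later decisions can read the recorded bit.

### B.1 Alice's calendar

In the first round of a run, $V_0^\dagger V_1=\langle0|\beta\rangle=e^{-\beta^2/2}$. The cost is at most $\beta^2p/4$.

In a later round, $V_a=D(a\beta)\,T\,D(a\gamma\beta)$, where $T$ is the isometry of the tap. Measuring the tapped mode and announcing the result are input-independent steps. We have $T^\dagger D(\beta)T=e^{-\kappa\beta^2/2}D(\sqrt{1-\kappa}\,\beta)$, so

$$V_0^\dagger V_1-\mathbb 1=M\,D(\gamma\beta),\qquad M=e^{-\kappa\beta^2/2}D(\sqrt{1-\kappa}\,\beta)-D(-\gamma\beta).$$

Using $\langle0|D(\alpha)|0\rangle=e^{-|\alpha|^2/2}$ and $\|QD(\alpha)|0\rangle\|\le|\alpha|$, we obtain

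$$\|PMP\|=e^{-\gamma^2\beta^2/2}-e^{-\beta^2/2}\le\tfrac12(1-\gamma^2)\beta^2,$$

$$\|PMQ\|\le2\beta,\qquad\|QMP\|\le2\beta,\qquad\|QMQ\|\le2.$$

Let $d_c$ be the probability that the round is performed, $X_i=c$, and the mode entering the tap would be found nonempty. Put $d=d_0+d_1$. Apply (A.1) to the four blocks of $M$, with $D(\gamma\beta)F_1$ in place of $F_1$. The cost is at most

$$\tfrac12(1-\gamma^2)\beta^2\sqrt{p_0p_1}+2\beta\big(\sqrt{p_0d_1}+\sqrt{d_0p_1}\big)+2\sqrt{d_0d_1}\;\le\;\tfrac14(1-\gamma^2)\beta^2p+2\beta\sqrt{pd}+d.$$

Whatever Bob does, Alice performs at most $N$ first rounds and $N(r-1)$ later rounds. Her watchdog clicks at most $K$ times, so Fact 1 gives $\sum d\le K/\tau$. By Cauchy–Schwarz and Fact 2, the total cost is at most $n\epsilon_A$.

### B.2 Bob's calendar

Apart from revealing his bit, Bob uses his input twice in a round. Let $c_b$ be the probability that the round is performed, $Y_i=b$, and his watchdog clicks.

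The first use is the optical switch,

$$V_0|\alpha\rangle=|{-\alpha}\rangle|0\rangle,\qquad V_1|\alpha\rangle=|\eta\alpha\rangle\big|\sqrt{1-\eta^2}\,\alpha\big\rangle.$$

Here $V_0^\dagger V_1-\mathbb 1=(-\eta)^{\hat n}-\mathbb 1$, which is supported on $Q$ and has norm at most $2$. The mode is no more likely to be nonempty after the tap than before it. By Fact 1 and (A.1), the cost is at most $2\sqrt{c_0c_1}/\tau$. The later processing of the test mode does not depend on $b$.

The second use is the response to a watchdog click. The two isometries agree when there is no click and have orthogonal ranges when there is one. The cost is at most $\sqrt{c_0c_1}$.

Bob's budgets enforce $\sum c_0\le K'$ and $\sum c_1\le K$. By Cauchy–Schwarz and Fact 2, the total cost is at most $n\epsilon_B$. Lemma 1 now gives Theorem 2. ∎

### B.3 Choice of parameters

We prove Theorem 3, which includes Theorem 1. Define

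$$\Lambda=\sum_tz_t^2,\qquad q=1-e^{-\eta_{det}\Lambda},\qquad W=\tau\eta\sum_tv_t^2.$$

In an honest run the detectors act on a product of coherent states, so they click independently. On a date that is not common, a run finishes the date with probability at least $q$. On a common date, a run avoids an alarm with probability at most $e^{-W}$.

If $\delta<n^{-1/4}$, attenuate the channel until $\delta=n^{-1/4}$. The main term of Theorem 3 is then $O(\sqrt n\log n)$. We may therefore assume $n^{-1/4}\le\delta\le1/2$. For a small constant $\xi>0$, take

$$\kappa=\xi\delta,\quad r=\lceil1/\kappa\rceil,\quad N=\lceil(1+\xi)n/q\rceil+n,\quad K=1,\quad K'=\lceil6\tau Nr\beta^2+\sqrt n\,\rceil,$$

and choose $\beta$ so that $\eta_{det}\Lambda=\xi$.

*Leakage.* Since $\delta\le1-\eta^2\le1-\gamma^2\le(1+\xi)(1-\eta^2)$ and $1/r\le\xi\delta$,

$$\ell\le(1+2\xi)(1-\eta^2)\,r\beta^2.$$

The fixed point of (2.1) is

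$$v_\infty=\frac{(1+g)\beta}{1-\gamma^2}\ge\frac{1-\xi}{1+\xi}\cdot\frac\beta\delta,$$

and $v_t\ge v_\infty(1-\gamma^{2(t-1)})$. Hence $\sum_tv_t^2\ge(r-2/\delta)v_\infty^2\ge(1-2\xi)rv_\infty^2$. Substituting into $\eta_{det}\Lambda=\xi$ gives

$$(1-\eta^2)\,r\beta^2\le(1+O(\xi))\frac{\xi\delta^2}{\eta\,\eta_{det}}.$$

Also $N\le(1+O(\xi))n/\xi$. Fixing $\xi$ small enough, we obtain

$$N\ell\le(1+\zeta)\frac{n\delta^2}{\eta\,\eta_{det}},\qquad Nr\beta^2=O(n\delta),\qquad\tau=\Theta(\delta),\qquad K'=O(n\delta^2).$$

Every term of $n\epsilon_A$ and $n\epsilon_B$ other than $N\ell/4$ is therefore $O(\sqrt n)$. The leakage bounds follow from the subadditivity of $h$. The number of pulses is at most $2Nr=O(n/\delta)=O(n^{5/4})$.

*Correctness.* Without dark counts, "clear" never occurs on a common date and an alarm never occurs on another date. The only possible failure is to exhaust $N$ or $K'$.

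By the Chernoff bound, the dates that are not common need more than $N-n$ runs with probability $2^{-\Omega(n)}$. The first common date needs more than $n$ runs with probability at most $e^{-nW}$, where

$$W=\frac{\kappa\,\xi}{(1-\eta^2)(1-\kappa)}\ge\frac{\xi^2}{2}.$$

Finally, each of at most $Nr$ rounds adds to Bob's click count with conditional probability at most $\tau\beta^2$. Since $K'\ge6\tau Nr\beta^2$, the count reaches $K'$ with probability at most $2^{-K'}\le2^{-\sqrt n}$. ∎

### B.4 Dark counts

To prove Corollary 1, take $\kappa=0.1$, $r=15$ and $\beta^2=0.0125$. Then (2.1) gives $\sum_tv_t^2>5.755$, so $q>0.549$ and $W>0.466$. Also $\tau=0.09$ and $\ell<0.06$. Take, up to rounding,

$$N=1.83\,n,\qquad K=2.3\times10^{-6}\,n,\qquad K'=0.031\,n.$$

These exceed by $\Omega(n)$ the respective bounds $n/q+O(1)$, $2Nr\,p_{dark}+1$ and $Nr(\tau\beta^2+p_{dark})$ on the mean counts up to and including the first common date. As above, a budget is exhausted by then with probability $o(1)$.

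A reported date is always common. The first common date is cleared in its $j$-th run only if $j$ runs have no alarm and the last has a dark count in the test detector. It is thus missed with probability at most

$$\sum_{j\ge1}e^{-jW}r\,p_{dark}=\frac{r\,p_{dark}}{e^W-1}<1.02\times10^{-6}.$$

Theorem 2 gives $\epsilon_A<0.0335$ and $\epsilon_B<0.0063$. Hence $L_A\le0.212n$ and $L_B\le0.056n$. ∎

## C Lower Bound for Fixed Circuits

Let $\mu_0$ be uniform on $\{00,01,10\}$, and let $\mu=\mu_0^{\otimes n}$. For a protocol with messages $C_j$ and memories $A_j,B_j$, recall from [1] that

$$\mathrm{QIC}=\sum_j\big(I(C_j;X|YB_j)+I(C_j;Y|XA_j)\big).$$

We use two known results, both for protocols with worst-case error $1/3$ and prior entanglement allowed.

- An $m$-message protocol for disjointness with QIC equal to $I$ under $\mu$ gives an $m$-message protocol for AND with QIC at most $I/n$ under $\mu_0$ ([14], [6, Lemma 4.20]).
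- Every $m$-message protocol for AND has QIC $\Omega(1/m)$ under $\mu_0$ [12, Theorem 1.1].

Together they show that an $m$-message protocol for disjointness has QIC $\Omega(n/m)$ under $\mu$. We prove Theorem 4 by turning the circuit into such a protocol.

### C.1 The lost light

Let $u$ and $w$ list the amplitudes of all pulses sent in the circuit by Alice and by Bob, respectively. They are functions of $(x,y)$. The light lost in the channel is a register $R$ in the pure state $|\sqrt\delta\,u,\sqrt\delta\,w\rangle$.

A cheating Bob can act honestly on input $y$, simulate the channel with beam splitters, and keep $R$. Draw $X$ from $\mu(\cdot|y)$, and let $G$ be the event of Definition 1. Then

$$L_A\ge\Pr[G]\;H(R\,|\,Y=y,G)\ge\tfrac23H(R\,|\,Y=y).$$

The first inequality holds because $R$ is pure given the inputs. The second follows from concavity of entropy, since $\Pr[X=x,G]\ge\frac23\mu(x|y)$ for every $x$. Averaging over $y$ and arguing likewise for Alice gives

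$$H(R|Y)+H(R|X)\le\tfrac32(L_A+L_B). \tag{C.1}$$

### C.2 Reducing the interaction

Let $o_A$ and $o_B$ be the amplitudes that end in the two labs. By symmetry, assume that Bob decides. Each party's network is an affine map of all its incoming amplitudes, so

$$(u,o_A)=A_x(\sqrt\eta\,w)+f_x,\qquad(w,o_B)=B_y(\sqrt\eta\,u)+f'_y, \tag{C.2}$$

where $A_x$ and $B_y$ are linear isometries. For odd $m$, define

$$\lambda_j^2=4k\delta\,\eta^{\,m+1-j}\quad(1\le j\le m+1),$$

so that $\lambda_j=\sqrt\eta\,\lambda_{j+1}$.

Consider the following protocol over a *lossless* channel. Each message has one mode for every pulse that its sender transmits in the circuit.

> Alice sends vacuum as message $1$. The receiver of message $j$ applies $A_x$ or $B_y$ to all its modes at once, and displaces the result by $\lambda_{j+1}f_x$ or $\lambda_{j+1}f'_y$. The receiver keeps the second block of (C.2) and, if $j<m$, sends the first block as message $j+1$.

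Compare this with an ideal execution in which message $1$ is $|\lambda_1u\rangle$. By (C.2) and induction, the ideal message $j$ has amplitude $\lambda_ju$ or $\lambda_jw$. Bob keeps $|\lambda_jo_B\rangle$ for $j=2,4,\dots,m+1$. If $\eta^{m+1}\le1/2$, then

$$\sum_{j\text{ even}}\lambda_j^2=4k\delta\,\frac{1-\eta^{m+1}}{1-\eta^2}\ge k.$$

Bob can therefore produce $k$ copies of $|o_B\rangle$ with beam splitters, and decide with error at most $1/4$.

The real and ideal executions apply the same operations. Their initial states have trace distance at most $\lambda_1\|u\|\le\sqrt{4k\delta\eta^mE}$. Choose $m=O(\log(nE)/\delta)$ so that $\eta^{m+1}\le1/2$ and this distance is at most $1/(12n)$. The real protocol then has error at most $1/3$. Only finitely many coherent states occur, so its registers can be taken to be finite dimensional.

### C.3 Information cost

Every message is pure given $(x,y)$, so message $j$ contributes at most $H(C_j|Y)+H(C_j|X)$ to QIC.

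Since $\lambda_j^2\le4k\delta$, a fixed linear-optical channel produces the ideal message from $4k$ copies of $R$. For an ensemble of pure states, the entropy equals the Holevo information. Data processing and subadditivity therefore bound the entropy of the ideal message given $Y$ by $4k\,H(R|Y)$.

For fixed $y$, the real and ideal messages lie in a common space of dimension at most $2^{n+1}$. Their average states have trace distance at most $1/(12n)$. By the Fannes–Audenaert inequality, their entropies differ by at most $(n+1)/(12n)+1\le2$. The same bounds hold given $X$.

Summing over the messages and using (C.1), we find

$$\Omega(n/m)\le\mathrm{QIC}\le m\big(6k(L_A+L_B)+4\big).$$

Substituting $m=O(\log(nE)/\delta)$ proves Theorem 4. ∎
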